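# A Universal Multi-level Network with Constant Stretch at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical networks combine a large amount of inexpensive cable with small amounts of increasingly expensive cable. This paper shows that every n-point metric admits such a hierarchy, in the form of a random tree that depends only on the distances. The tree may have several junctions at one site, and its edges are divided into O(log n) levels. If a level l edge costs $2^l$ per unit length, the expected cost is at most a constant times the length of a minimum spanning tree. For every pair of sites and every level, the expected length of their route on that level is at most a constant times their distance.

In particular, the optimal O(log n) expected stretch of tree embeddings is attainable with expected length O(MST). When facility types have fixed costs and flow costs proportional to length, we determine the worst-case flow cost of trees whose fixed cost is O(MST), and characterize the catalogs for which both costs can be within constant factors of their ideal values. The same tree solves every spanning multi-level network design problem with proportional costs within an expected factor O(1 + log r), where r is the ratio of the highest to the lowest facility cost. No routes fixed in advance can do better.

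**Keywords:** Network design, hierarchical networks, tree embeddings, worst-case analysis

## 1. Introduction

Balakrishnan, Magnanti and Mirchandani [1991] introduced the **Multi-level Network Design (MLND)** problem to model communication, road and power networks built from facilities of several grades. Their worst-case analysis balances a network made entirely of the best facility against one that uses it sparingly. They also consider building a minimum spanning tree first and upgrading part of it afterwards. With proportional costs, this strategy can lose the full ratio r between the two facility costs.

This paper asks what a hierarchy of grades can achieve. A tree made of a single facility must distort some metrics by a factor of order log n, even if it is chosen at random. Highways and high-voltage lines are meant to overcome such detours: they are expensive to build but cheap to use. Can a small amount of each higher grade absorb the detours, whatever the geography?

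We show that it can. Every metric has a random tree in which the amount of cable falls geometrically from level to level, the total is proportional to a minimum spanning tree, and each route has only constant expected stretch on each level (Theorem 1).

Suppose that c(x) is the lowest unit flow cost available for a unit fixed cost of x. Then trees can be within constant factors of both the minimum fixed cost and the base-grade shortest path costs, in every metric, exactly when $\sum_l c(2^l)$ converges (Theorem 2). Replacing the minimum spanning tree by our tree also reduces the loss of the build-then-upgrade strategy from r to O(1 + log r), for all r at once (Theorem 3).

Earlier work controls length and stretch in more restricted ways. Khuller, Raghavachari and Young [1995] balance them for a single source. Goel and Post [2012] find one single-sink tree that serves all concave costs. For all pairs, Fakcharoenphol, Rao and Talwar [2004] obtain expected stretch O(log n), which underlies the oblivious designs of Gupta, Hajiaghayi and Räcke [2006]. Their trees can be longer than a minimum spanning tree by a factor of order log n.

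One can shorten the tree by first taking a light spanner (Chechik and Wulff-Nilsen [2018]) and then a random spanning tree of it (Abraham and Neiman [2019], Hajiaghayi [2026]). The two logarithmic stretches then multiply. Bartal, Filtser and Neiman [2019] obtain a light tree whose distortion is constant on average over all pairs. Aldous [2014] studies road hierarchies in the plane. To our knowledge, even the combination of length O(MST) and expected stretch O(log n) for every pair is new.

The proof borrows several ideas:

- Letting nested clusters share a trunk path comes from Sidiropoulos [2010].
- Ball carving with exponential radii comes from Bartal [1996]; see also Miller, Peng and Xu [2013]. Its adaptation to local growth follows Abraham, Bartal and Neiman [2011].
- Extracting a nearly straight piece from a path is in the spirit of David and Semmes [1993].
- The passage from weighted averages to individual pairs follows Charikar et al. [1998] and Räcke [2008].

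Section 2 states the main theorem and reduces it to a weighted version. Section 3 gives the construction, and Section 4 analyzes it. Section 5 derives the design results and their worst-case examples. Section 6 concludes.

## 2. Multi-level Trees

Let (V,d) be a metric on n ≥ 2 sites, for instance the shortest path metric of a network. Write $d_e=d(u,v)$ for a pair e = {u,v}, and MST for the length of a minimum spanning tree.

A *tree over V* is a tree whose nodes are located at sites, with one designated node at each site. Other nodes, called junctions, may share these locations. The length d(f) of an edge f is the distance between the locations of its ends. The *route* of a pair is the tree path between its designated nodes.

A *multi-level tree* also assigns an integer level l(f) ≥ 0 to each edge. Larger numbers denote higher grades, and the edges of a level need not be connected. Let $d_l(e)$ be the total length of the level l edges on the route of e.

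**Theorem 1:** *There is an absolute constant C such that every n-point metric has a random multi-level tree, with levels at most C log n, satisfying*

$$\mathbf E\sum_f 2^{l(f)}d(f)\le C\cdot \mathrm{MST},\qquad \mathbf E\,d_l(e)\le C\,d_e\quad\text{for every pair } e \text{ and level } l .$$

*The distribution can be computed in expected polynomial time, given exact sampling of real random variables.*

Summing over the levels gives the following consequence.

**Corollary:** *Every n-point metric has a random tree over V with expected length O(MST) in which every pair has expected stretch O(log n).*

We derive the theorem from a weighted statement. Let H be a Hamiltonian path on V. Let $p_e\ge0$ be weights on the pairs, with $p_e\ge 1$ on H, and put $\mathrm{vol}=\sum_e p_ed_e$.

**Proposition:** *In polynomial time we can sample a tree over V with real grades $0\le g(f)=O(\log n)$ such that:*

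*(a) $\mathbf E\sum_f \exp(g(f))\,d(f)=O(\mathrm{vol})$; and*

*(b) there are numbers $\omega_e$ with $\sum_e p_e\omega_e=O(\mathrm{vol})$ such that, for every e and every J ≥ 1, the edges of grade at most J on the route of e have expected length $O(J\omega_e)$.*

**Proof of Theorem 1:**

Draw θ uniformly from [1/2,1] and set $l(f)=\lfloor\theta g(f)\rfloor$. An edge can receive level l only if $l\le g(f)<2l+2$. For l ≥ 1, it does so with probability at most 2/l. Hence $\mathbf E\,d_l(e)=O(\omega_e)$.

Associate with a tree the ratios $x_0=\sum_f2^{l(f)}d(f)/\mathrm{MST}$ and $x_{e,l}=d_l(e)/d_e$. There are $M=O(n^2\log n)$ of them. Let λ be any probability vector on these ratios. Choose H of length at most 2·MST and set

$$p_e=\mathbf 1[e\in H]+\mathrm{MST}\cdot\sum_l\lambda_{e,l}/d_e .$$

Then vol ≤ 3·MST, so the Proposition gives $\mathbf E\sum_i\lambda_ix_i\le C'$ for an absolute constant C′.

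Start with totals $T_i=0$. In each round, take $\lambda_i$ proportional to $\exp(T_i)$ and sample trees until one has $\sum_i\lambda_ix_i\le2C'$. Give that tree the weight $t=1/\max\{1,\max_ix_i\}$, and add $tx_i$ to each $T_i$. Stop when the total weight τ reaches ln M.

Since $e^y\le1+2y$ on [0,1], we have $\sum_i\exp(T_i)\le M\exp(4C'\tau)$. Thus $T_i/\tau\le1+4C'$ for all i, and the normalized weights form the required distribution. Each round adds 1 to τ or to some $T_i$, so there are O(M log M) rounds. ◆

## 3. The Construction

Normalize the smallest distance to 1, and fix the constants

$$K=128,\qquad b=24K+10,\qquad q=\text{a power of two}\ \ge128(20b+2),\qquad \varepsilon=1/(48q).$$

A *scale* is an integer power of q. We partition V into *cells* at every scale, from the least scale $R_0\ge\mathrm{diam}(V)$ down to the first scale below 1/32. Each partition refines the previous one.

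The construction must overcome three difficulties.

- A long corridor should not be rebuilt at every scale. Nested cells will therefore share *lines*.
- A tight cluster should not be cut at every scale. A linear program will therefore shorten the pairs inside it.
- Where the metric grows rapidly, cells must be much wider than their scale. Such cells will receive a hierarchy of *hubs*.

### 3.1 Jobs, lines and the working metric

The work is divided into *jobs*. A job consists of a set X ⊆ V, a starting scale R, a set E of *live* pairs within X, and weights $y_Q>0$ on some directed simple paths Q of (X,E).

The paths through a pair e have total weight at most $p_e$. Each path has *displacement* $D_Q\ge\varepsilon R/4$, where $D_Q$ is the distance between its ends. The first job has X = V, $R=R_0$, all pairs live, and no paths. Every job begins with the following three steps.

**Lines.** For a path Q starting at $v_0$, let $\varphi=d(v_0,\cdot)$. Begin with the subsequence of Q formed by its two ends. Insert further nodes of Q, in their order along Q, for as long as possible while keeping

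$$d(z,z')\le K(\varphi(z')-\varphi(z))$$

for all consecutive members z, z′. The result is a *line* of weight $y_Q$ and span $D_Q$. Any two of its points satisfy

$$|\varphi(z)-\varphi(z')|\le d(z,z')\le K|\varphi(z)-\varphi(z')|. \tag{3.1}$$

Also choose a maximal set U ⊆ X with pairwise distances at least εR. Regard each point of U as a line of weight 1 and span 0.

Form a family Λ by including each line independently with probability min{1, K·weight}. Let h(x) be the distance from x to the nearest line of Λ. Since Λ contains U, we have h(x) ≤ εR.

**Linear program.** Let w be an optimal solution, and W the value, of

$$\text{minimize}\ \sum_{e\in E}p_ew_e\quad\text{subject to}\quad w\ge0,\quad w(Q)\ge D_Q-\varepsilon h(\text{start of }Q) \tag{3.2}$$

with one constraint for every directed simple path Q of (X,E). The choice w = d is feasible, and shortest path computations separate the constraints.

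**Working metric.** Give each live pair an edge of length $w_e$. Give every pair {x,x′} in X an additional edge of length $d(x,x')+\varepsilon h(x)+\varepsilon h(x')$. Let δ be the resulting shortest path pseudometric. Then $\delta(u,v)\le w_e$ for every live pair e = {u,v}, and

$$d(x,x')-\varepsilon h(x)\le\delta(x,x')\le d(x,x')+\varepsilon h(x)+\varepsilon h(x'). \tag{3.3}$$

For the lower bound, apply (3.2) to each maximal run of live edges on a shortest path. A run starts either at x or at the end of an additional edge, whose surcharge pays for the loss.

By (3.3), δ = d between points of lines of Λ. The δ-distance $\hat h(x)$ from x to the nearest line of Λ lies between h(x) and 2h(x).

### 3.2 Refining a set

In Sections 3.2–3.4, distances and diameters refer to the job's working metric δ. Tree edges retain their true lengths.

Let N(x,r) be the number of lines of Λ within distance r of x. For a scale ρ and a power of two σ ≥ ρ, define

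$$Z(\sigma,\rho)=\{z\in X:\ N(z,\sigma)\ge1,\ \ N(z,32\sigma)\le e^{\sigma/\rho}N(z,\sigma)\}.$$

Let $s_\rho(x)$ be the least such σ with $\delta(x,Z(\sigma,\rho))\le\sigma-\sqrt{\sigma\rho}$. The *reach* of x is

$$r_\rho(x)=\max\{\rho,\ s_{\rho/q}(x)/4\}.$$

Both $s_\rho(x)$ and $r_\rho(x)$ are nondecreasing in ρ. For powers of two σ, the definition gives

$$N(x,32\sigma)>e^{\sigma/\rho}N(x,\sigma)\qquad\text{if }\rho\le\sigma<s_\rho(x)\text{ and }N(x,\sigma)\ge1. \tag{3.4}$$

Two points are *adjacent* at scale ρ if their distance is at most ten times the smaller of their reaches.

We *refine* a set Y, on which $\hat h\le\rho$, at scale ρ in three steps. Every step uses fresh randomness.

**(i) Types.** For each σ, draw $t_\sigma$ uniformly from $[\sigma-\sqrt{\sigma\rho},\ \sigma-\sqrt{\sigma\rho/q}]$. The *type* of x is the least σ with $\delta(x,Z(\sigma,\rho))\le t_\sigma$. Since $Z(\sigma,\rho)\subseteq Z(\sigma,\rho/q)$, the type is at least $s_{\rho/q}(x)$. Hence

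$$r_\rho(x)\le\text{type}(x)\le s_\rho(x). \tag{3.5}$$

**(ii) Pieces.** For each σ, fix a maximal set of *centers* in Z(σ,ρ) with pairwise distances above 3σ. Each center in turn draws a radius r in [4σ,6σ] with density proportional to $e^{-r/\rho}$. It takes all remaining points of type σ within that radius. Every point is taken, and the resulting pieces have diameter at most 12σ.

**(iii) Cells.** Within each piece, repeatedly choose a remaining point z and an exponential radius r with mean ρ. Let dist denote distance in the graph of adjacent remaining points, with edge lengths δ. Remove the points with dist(z,x) ≤ r. They form a *cell*, in which x has *margin* $(r-\mathrm{dist}(z,x))/\rho$.

A cell is *large* if its type is at least 16ρ, and *small* otherwise. Small cells have diameter at most 96ρ.

### 3.3 Passing work to later jobs

A job first refines X at scale R. Then, in each of its cells of scale ρ above the last scale, it draws a threshold uniformly from [ρ/(2q), ρ/q].

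The points whose $\hat h$ is at most the threshold stay in the job and are refined at scale ρ/q. The other points of the cell are *released*. Together they form a new job with starting scale R′ = ρ/q. For each released point x,

$$R'<4h(x)\le4\varepsilon R. \tag{3.6}$$

For a live pair e = {u,v}, put $h_e=\max\{h(u),h(v)\}$. Call e *long* if $h_e\le Kd_e$, and *separated* if its ends are not released together. The job *retires* all long pairs and all separated pairs. The other pairs remain live in the new jobs.

Finally, take a basic optimal dual solution y′ of (3.2). It is a packing of at most n² paths, with

$$\sum_Qy'_Q\,(D_Q-\varepsilon h(\text{start of }Q))=W. \tag{3.7}$$

Delete the retired pairs from these paths. Keep each fragment whose displacement exceeds εh(its start), with its original weight, and pass it to the job that contains it. By (3.6), this fragment has displacement at least εR′/4, as required.

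### 3.4 The tree and its grades

Each job orders Λ uniformly at random, independently of all cells. The *trunk* of a small cell of scale ρ is the first line within distance 8ρ of the cell.

A cell is *inherited* if it and its parent are both small, belong to the same job, and have the same trunk. All other cells are *new*. For a cell C of scale ρ, put

$$\gamma_\rho(x)=\tfrac18\ln N(x,r_\rho(x)),\qquad g(C)=\max_{x\in C}\gamma_\rho(x).$$

**Ports.** Each cell has a tree node called its *port*.

- A large cell receives a new node at any of its points.
- A new small cell C receives a fresh copy of the points of its trunk within 8ρ of C. These are joined in φ-order by edges of grade g(C). By (3.1), the copy has length O(ρ).
- An inherited cell uses its parent's copy.

The port of a small cell is any node of its copy within 8ρ of the cell.

**Hubs.** Let m ≥ 64 be a power of two with 2mρ ≤ diam(C), so that C is large. Call a point of C a *candidate* if it has margin at least m or reach at least mρ. Create an *m-hub* at each point of a maximal set of candidates with pairwise distances above 10mρ.

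Every x ∈ C is within 21mρ of an m-hub. To see this, follow a shortest path in step (iii) from x to the point z that generated C. The path stays in C, and z is a candidate because its radius is at least diam(C)/2. Before the first candidate, margins are below m and edges have length at most 10mρ. The first candidate is therefore within 11mρ of x.

Join each m-hub to the nearest 2m-hub of C, or to the port if there is none. This edge has grade m/2 and, by (3.3), length O(mρ).

**Links.** Let C be a new cell of scale ρ, and let m be the least power of two that is at least max{64, 2g(C)}. Join the port of C to the nearest m-hub of its parent, or to the parent's port if there is none. This edge has grade g(C) and length O((1+g(C))ρ).

The tree path between the two ports is the *link* of C. All its edges have grade at least g(C). Cells of scale $R_0$ are joined directly to one root node, which we regard as the port of their parent V.

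Each addition attaches a new node or path by a single edge, so the result is a tree. At the last scale, every point lies on a line and forms a small cell by itself. Its port is located at that point and is its designated node.

We have |Λ| ≤ 2n³, so types are O(ρ log n) and grades are O(log n). All steps take polynomial time.

## 4. Analysis of the Construction

### 4.1 How often sets are split

**Lemma 1:** *Let B have δ-diameter at most ℓ, and let its points be pairwise adjacent at scale ρ. Refining a set at scale ρ produces, in expectation, at most $e^{b\ell/\rho}$ cells that meet B. In expectation, at most $e^{-m}e^{b\ell/\rho}$ of them contain a point of B with margin at least m.*

**Proof:**

In step (i), every type that occurs on B, except the largest, requires $t_\sigma$ to fall among the values of δ(·,Z(σ,ρ)) on B. The expected number of types is therefore at most

$$1+\sum_\sigma 2\ell/\sqrt{\sigma\rho}\le 1+7\ell/\rho .$$

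In step (ii), let B′ be the points of B of type σ. By (3.5), B′ has diameter at most 10σ. The centers that can reach B′ are thus pairwise within 22σ. By (3.1), one line is within σ of at most κ = 24K+1 of them.

Let $z_0$ be the one among these centers with the smallest N(·,σ). Their number is at most

$$\kappa\,N(z_0,32\sigma)/N(z_0,\sigma)\le\kappa e^{\sigma/\rho}.$$

Let G(r) be the probability that a radius is at least r, and put $\zeta=1/(e^{2\sigma/\rho}-1)$. The function ln(G+ζ) is (1/ρ)-Lipschitz. So, for the part of B′ that remains when a center acts,

$$\Pr[\text{some but not all is taken}]\le(e^{\ell/\rho}-1)\,(\Pr[\text{all is taken}]+\zeta).$$

The whole remainder is taken only once, and $\zeta e^{\sigma/\rho}\le1$. The expected number of pieces meeting B′ is therefore at most $1+(1+\kappa)(e^{\ell/\rho}-1)\le e^{(1+\kappa)\ell/\rho}$.

In step (iii), dist(z,·) varies by at most ℓ on the remaining points of B, because they are pairwise adjacent. By memorylessness, a ball that meets them takes them all with probability at least $e^{-\ell/\rho}$. It gives one of them margin at least m with probability $e^{-m}$.

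Multiplying the bounds for the three steps proves the lemma, since 7 + (1+κ) + 1 = b. ◆

**Lemma 2:** *Fix a job's working metric and a live pair e. The refinements at scales at least ρ, together with the releases from their cells, part the ends of e with probability at most $4qw_e/\rho$. Moreover,*

$$h_e\Pr[e\text{ is separated}]\le4qw_e. \tag{4.1}$$

**Proof:**

If $w_e\le\rho/b$, the ends are adjacent, and Lemma 1 bounds the probability for one refinement at scale ρ by $2bw_e/\rho$. For larger $w_e$ this bound is trivial. A release contributes at most $2qw_e/\rho$. Summing over the scales proves the first statement.

Both ends take part in a scale ρ only if $\rho\ge h_e$, which gives (4.1). ◆

### 4.2 The total value of the linear programs

A pair can be live in many jobs. Nevertheless, the values of all the linear programs have a bounded sum.

**Lemma 3:** *Summed over all jobs, W and $\sum_{L\in\Lambda}(\mathrm{span}(L)+R)$ both have expectation O(vol).*

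**Proof:**

Distances in this proof refer to d. For one job, define

$$S=\sum_Qy_QD_Q,\qquad \Delta=\sum_{e\text{ retired}}p_ed_e,\qquad \Xi=\varepsilon\sum_{e\text{ retired}}p_eh_e .$$

Let Γ be εR times the number of components of (X, H∩E).

*Separated points.* Suppose that points $z_k\in X$ have radii $a_k\le\varepsilon R$, that $h(z_k)\le a_k$, and that $d(z_k,z_j)\ge a_k$ for all j ≠ k. Order the points along each component of H∩E, and apply (3.2) between consecutive ones. These subpaths are edge-disjoint and have $p_e\ge1$. Charging the last point of each component to Γ gives

$$\sum_ka_k\le2(W+\Gamma). \tag{4.2}$$

In particular, εR|U| ≤ 2(W+Γ).

*Growth within a job.* We claim that, given the job's input,

$$S\le\tfrac14\mathbf EW+\tfrac14\Gamma+6\,\mathbf E\Delta. \tag{4.3}$$

Consecutive points z, z′ on the line of Q define a *gap* with start z, size a = φ(z′) − φ(z), and mass $y_Qa$. The total mass is S.

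Let $a^*(z)$ be the least radius within which the lines, before sampling, have total weight at least 1/K. Then $a^*(z)\le\varepsilon R$, and $h(z)\le a^*(z)$ with probability at least 1/2. Call the gap *thick* if $a\ge a^*(z)$, and *thin* otherwise.

Consider a gap with h(z) ≤ a, and let Q′ be the subpath from z to z′. There are two cases.

- Some node of Q′ is farther than Ka/6 from z. Then (3.2) gives w(Q′) ≥ Ka/7.
- All of Q′ is within Ka/6 of z. Then no node of Q′ has its φ-value in the middle third of [φ(z),φ(z′)], since such a node could have been inserted. So Q′ contains a pair with $d_e>a/3$. This pair has $h_e\le a+Ka/6\le Kd_e$, and is retired.

In both cases, a is at most (7/K)w(Q′) plus three times the length of the retired pairs on Q′. Since y is a packing, the thick gaps have mass at most $(14/K)\mathbf EW+6\,\mathbf E\Delta$.

Scan the starts of the thin gaps by decreasing $a^*$. Select a point unless it lies in the open ball of radius $a_k=a^*(z_k)$ around an earlier selection $z_k$. Assign each thin gap to the first selected ball that contains its start.

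The lines meeting the k-th ball have total weight below 1/K. On any one line, the gaps assigned to this ball have sizes below $a_k$ and occupy a φ-interval of length at most $3a_k$. The thin mass is therefore at most $(3/K)\sum_ka_k$.

Apply (4.2) to the selected points with $h(z_k)\le a_k$ and take expectations. This gives $\sum_ka_k\le4(\mathbf EW+\Gamma)$. Since 26/K ≤ 1/4, inequality (4.3) follows.

*Passing to later jobs.* Let S′ and Γ′ be the totals over the jobs that this job creates. Deleting a retired pair from a path in (3.7) loses at most $d_e+\varepsilon h_e$ per unit of weight. Hence

$$W\le S'+\Delta+\Xi .$$

Orient H. Each new component either contains the first point of an old component or follows a retired pair of H. So (3.6) gives

$$\Gamma'\le4\varepsilon\Gamma+4\Xi .$$

Finally, long pairs have $\varepsilon h_e\le d_e$, and (4.1) covers the separated pairs. Thus $\mathbf E\Xi\le\mathbf E\Delta+\mathbf EW/12$.

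*Summation.* Use bars for expected totals over all jobs. Each pair is retired once, so $\bar\Delta\le\mathrm{vol}$. The first job has Γ ≤ vol. Therefore

$$\bar\Gamma\le2\,\mathrm{vol}+8\bar\Xi,\qquad \bar\Xi\le\mathrm{vol}+\bar W/12,$$

$$\bar W\le\tfrac14\bar W+\tfrac14\bar\Gamma+7\,\mathrm{vol}+\bar\Xi\le\tfrac12\bar W+11\,\mathrm{vol}.$$

Thus $\bar W$, $\bar\Gamma$ and $\bar S$ are O(vol). The expected value of $\sum_L(\mathrm{span}(L)+R)$ in one job is at most K(1+4/ε)S + R|U|, so (4.2) completes the proof. ◆

### 4.3 The fixed cost

From here to the end of Section 4, distances within a job again refer to δ. Put A = 300q. For N(x,r) ≥ 1, define

$$\pi(x,r)=\min\Big\{1,\ \ln\frac{N(x,Ar)}{N(x,2r)}\Big\}\ \text{ if } r<R,\qquad \pi(x,r)=1\ \text{ if } r\ge R .$$

This quantity vanishes along a corridor, where larger balls meet no additional lines.

**Lemma 4:** *Let $\hat h(x_0)\le\rho$.*

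*(i) Suppose $x_0$ is within 5ρ of a point x of a cell C of scale ρ. If C is large, then $\pi(x_0,\rho)=1$. Given all cells, C is new with probability at most $\pi(x_0,\rho)$.*

*(ii) Suppose $r_\rho(x_0)\ge m\rho$ for a power of two m ≥ 2. Then $\pi(x_0,m\rho)=1$. If m ≥ 32, then $N(x_0,m\rho)\ge e^{qm/32}$.*

**Proof:**

For (i), we may assume ρ < R. If C or its parent is large, apply (3.4) to x at that cell's scale, with σ equal to eight times the scale. This gives $\pi(x_0,\rho)=1$.

Otherwise both cells are small. The lines eligible as the parent's trunk are within Aρ of $x_0$. The lines eligible for C are among them, and include all lines within 2ρ of $x_0$. So the trunks differ with probability at most $1-N(x_0,2\rho)/N(x_0,A\rho)\le\pi(x_0,\rho)$.

For (ii), we have $s_{\rho/q}(x_0)\ge4m\rho$. Apply (3.4) at scale ρ/q, with σ = 2mρ and with σ = mρ/32. ◆

**Lemma 5:** *For each power of two r, let $P_r\subseteq X$ have pairwise distances above 5r. Suppose that each $x\in P_r$ satisfies N(x,r) ≥ 1 and r ≤ 32R(1 + ln N(x,r)). Then*

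$$\sum_r\sum_{x\in P_r}r\,\pi(x,r)\sqrt{N(x,r)}=O\Big(\sum_{L\in\Lambda}(\mathrm{span}(L)+R)\Big).$$

**Proof:** See Appendix 1.

**Proof of Proposition (a):**

Fix a job and its working metric. For a scale ρ ≤ R and a power of two m ≥ 1, consider the points with $\hat h\le\rho$ and $r_\rho\ge m\rho$. Repeatedly choose a remaining point $x_0$ that maximizes N(·,mρ), and remove all remaining points within 5mρ of it. Call the removed set a *(ρ,m)-test set* with center $x_0$.

A test set has diameter at most 10mρ. Its points are pairwise adjacent at scale ρ and at all larger scales. Applying Lemma 1 at each of these scales shows that it meets at most $e^{20bm}$ of the job's scale ρ cells in expectation.

Write $N_0=N(x_0,m\rho)$. For m ≥ 32, Lemma 4(ii) and the choice of q give

$$e^{(20b+2)m}\le N_0^{1/4}. \tag{4.4}$$

We charge all contributions to $\sum_f\exp(g(f))d(f)$ to test sets.

*New cells.* The trunk copy and attaching edge of a new cell C contribute $O(\rho e^{2g(C)})$. Let x attain g(C), and let $m=r_\rho(x)/\rho$. Charge the (ρ,m)-test set that contains x. Then $e^{2g(C)}\le N_0^{1/4}$. By Lemma 4, the expected charge to a test set is

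$$O\big(\rho\,e^{20bm}\,\pi(x_0,m\rho)\,N_0^{1/4}\big).$$

*Hubs of reach at least mρ.* An m-hub contributes $O(m\rho e^{m/2})$. A (ρ,m)-test set contains at most one m-hub of each cell. Its expected charge is therefore $O(m\rho\,e^{m/2+20bm})$.

*Hubs of margin at least m.* Charge these to the (ρ,1)-test sets. By Lemma 4(i), only those with $\pi(x_0,\rho)=1$ can be charged. By the second part of Lemma 1, each contains $O(e^{-m})$ such m-hubs in expectation. Summed over m, its expected charge is O(ρ).

By (4.4), each test set receives expected charge

$$O(e^{-m})\cdot m\rho\,\pi(x_0,m\rho)\sqrt{N_0}.$$

For each fixed m, the centers satisfy the hypotheses of Lemma 5 with r = mρ. Sum over m, and then over the jobs using Lemma 3. ◆

### 4.4 The length of routes

The next lemma shows that wide cells use up the low grades quickly.

**Lemma 6:** *Fix a job, a point x and J ≥ 1. Summing over the scales ρ < R with $\hat h(x)\le\rho$ and $\gamma_\rho(x)\le J$,*

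$$\sum_\rho\pi(x,\rho)\,\min\{J,\ s_{q\rho}(x)/(q\rho)\}=O(J).$$

**Proof:**

Let $\rho_1$ be the largest scale in the sum, and put $r_1=r_{\rho_1}(x)$. Then $\ln N(x,r_1)\le8J$. The three largest scales contribute at most 3J.

For the other scales, the intervals [2ρ,Aρ] lie below $r_1$ and overlap at most twice. Their values of π therefore sum to at most 16J. This bounds the terms with $s_{q\rho}(x)\le128q\rho$.

For each remaining term, put $\sigma=s_{q\rho}(x)/128$. By (3.4),

$$\sigma/(q\rho)\le\ln\big(N(x,32\sigma)/N(x,\sigma)\big).$$

Also $32\sigma\le s_{\rho_1/q}(x)/4\le r_1$. The terms that share one σ have geometrically spaced values of σ/(qρ), so these values sum to at most twice the logarithm. Over all σ, the logarithms sum to at most $5\ln N(x,r_1)\le40J$. ◆

**Proof of Proposition (b):**

Let C(x,ρ) be the cell of x at scale ρ. Define k(x,ρ) as follows.

- If the cell is inherited, k(x,ρ) = 0.
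- If ρ is the starting scale of the cell's job, k(x,ρ) = Jρ.
- Otherwise, $k(x,\rho)=\rho\min\{J,\ s_{q\rho}(x)/(q\rho)\}\cdot\mathbf 1[\gamma_\rho(x)\le J]$.

In all cases k(x,ρ) ≤ Jρ.

For a new cell, the edges of grade at most J in its trunk copy and link have total length O(k(x,ρ)). Indeed, there are none if $\gamma_\rho(x)>J$. The attaching edge has grade at most J only if its value of m is O(J). The hub edges involved have geometrically increasing length bounds O(mρ), with m ≤ 2J. When the parent belongs to the same job, its diameter is at most $12s_{q\rho}(x)$, which also limits all these lengths.

Fix e = {u,v}, and let C\* be the last cell containing both ends. Follow the cells of u downward from C\* for as long as they are inherited, ending at a cell $P_u$. Define $P_v$ in the same way. The designated node of u reaches the port of $P_u$ using only the trunk copies and links of new cells below C\*, and similarly for v.

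The ports of $P_u$ and $P_v$ either coincide or lie on one trunk copy. By (3.1), the path between them has length at most $Kd_e$ plus a constant times the scales of $P_u$ and $P_v$. The term for $P_u$ is absent if $P_u$ is at the last scale, and likewise for $P_v$.

Suppose this copy has grade at most J. Since $\gamma_\rho(u)$ is nondecreasing in ρ within a job, the new child of $P_u$ that contains u has k at least as large as its scale. The same holds for v. Consequently, the edges of grade at most J on the route have length at most

$$Kd_e+O\Big(\sum_{\rho:\ C(u,\rho)\ne C(v,\rho)}\big(k(u,\rho)+k(v,\rho)\big)\Big). \tag{4.5}$$

If e is retired without being separated, it is long. By (3.6), only scales below $4Kd_e$ then occur in (4.5), and they contribute $O(Jd_e)$.

Now fix a job in which e is live, together with its working metric. We bound the expected contribution of u on the event that this job separates e.

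- The starting scale contributes $JR\cdot O(w_e/R)$, by Lemma 2.
- Consider a smaller scale ρ. By Lemma 2, the probability that u is still in the job and has been parted from v is $O(w_e/\rho)$. Given all cells, C(u,ρ) is new with probability at most π(u,ρ). By Lemma 6, these scales together contribute $O(Jw_e)$.
- After u is released, the remaining scales contribute O(J·h(u)), by (3.6). Inequality (4.1) bounds the expected contribution by $O(Jw_e)$.

The same bounds hold for v. We may therefore take $\omega_e$ to be $d_e$ plus the expected sum of $w_e$ over the jobs in which e is live. Lemma 3 gives $\sum_ep_e\omega_e=O(\mathrm{vol})$. ◆

## 5. Worst-case Performance of Multi-level Trees

### 5.1 Fixed costs and flow costs

A *catalog* is a collection of facility types. Each type has a fixed cost per unit length and a flow cost per unit length and unit of traffic. We assume that the smallest fixed cost is 1, and that only finitely many types lie below any given fixed cost. Let c(x) be the smallest flow cost among the types with fixed cost at most x.

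A *tree design* is a tree over V with one facility on each edge.

**Theorem 2:**

*(i) For every catalog and every n-point metric, some random tree design has expected fixed cost O(MST) and, for every pair e, expected unit flow cost*

$$O\Big(d_e\sum_{0\le l\le\log_2n}c(2^l)\Big).$$

*The underlying random tree does not depend on the catalog.*

*(ii) For infinitely many n, there is an n-point metric with the following property. For every catalog and every B ≥ 1, each random tree design with expected fixed cost at most B·MST has a pair e with expected unit flow cost at least*

$$\frac{d_e}{18}\sum_{0\le l\le\log_2n}c(256B\cdot2^l).$$

*Consequently, expected fixed cost O(MST) and expected flow costs $O(d_e)$ are attainable in all metrics if and only if $\sum_lc(2^l)<\infty$.*

**Proof:**

For (i), use Theorem 1. On each level l edge, install the best facility with fixed cost at most $2^l$. Since c is nonincreasing, truncating the sum at $\log_2n$ changes it by only a constant factor.

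For (ii), take a connected 3-regular graph with unit lengths and girth $g\ge\log_2n-O(1)$. Such graphs exist for arbitrarily large n (Erdős and Sachs [1963]). With probability at least 1/2, the design has fixed cost at most 2Bn. Fix such a design.

Call a graph edge *short* if its route has length below g − 1. We first show, by an argument in the style of Rabinovich and Raz [1998], that the short edges form a forest.

Map each tree edge to a fixed shortest path in the graph. The image of the route of a short edge, together with that edge, is a closed walk of length below g. Modulo 2, the image therefore equals the edge. Around a cycle of short edges, the routes use every tree edge an even number of times. The cycle would then vanish modulo 2, which is impossible. Hence more than n/2 graph edges are not short.

Put $x_j=256B\cdot4^j$. Call a site *spoiled* if, for some j ≥ 0, it is within distance j of an end of a tree edge that has positive length and unit fixed cost above $x_j$. There are at most $2Bn/x_j$ such edges, and a ball of radius j has at most $3\cdot2^j$ sites. The number of spoiled sites is thus at most

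$$\sum_j12Bn\,2^j/x_j<n/10 .$$

So at least n/3 graph edges are not short and have an unspoiled end. Follow the route of such an edge from that end. For j ≤ g − 2, the portion between lengths j and j+1 has flow cost at least $c(x_j)$. For large n, the route therefore costs at least

$$\tfrac12\sum_{0\le l\le\log_2n}c(256B\cdot2^l).$$

Averaging over the 3n/2 graph edges and over the design proves (ii). ◆

### 5.2 Designing before the node levels are known

Consider a network with edge lengths, and commodities whose origin-destination pairs together connect all its nodes. An edge that carries a nonempty set S of commodities costs F(S) per unit length. Assume that F is monotone and subadditive, with 1 ≤ F(S) ≤ r.

The MLND problem with proportional costs is a special case. Each node sends a commodity to the root, and F(S) is the cost of the highest grade that S requires.

**Theorem 3:** *Route all commodities along the tree of Theorem 1, laying each tree edge on a shortest path. For every such set of commodities and every such F, the expected cost is O(1 + log r) times the optimum. No random routes chosen before the node levels are known achieve o(log r), even with two levels.*

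**Proof:**

The optimum is at least MST. The levels above $\log_2r$ cost at most $\sum_f2^{l(f)}d(f)$, which is O(MST) in expectation.

Let $S_e^*$ be the set of commodities on network edge e in an optimal design. If a commodity uses a tree edge f, then its optimal path contains an edge e whose route uses f. By subadditivity, the unit cost of f is at most the sum of $F(S_e^*)$ over these edges e. Each remaining level l therefore costs at most $\sum_eF(S_e^*)d_l(e)$, whose expectation is at most C times the optimum.

For the lower bound, we use the diamond graphs of Imase and Waxman [1991]. Start with an edge {s,t} of length 1, with root s. In each of k rounds, replace every edge by two parallel two-edge paths whose edges have half its length.

Let $r=2^k$, and let the primary nodes be those on a uniformly random shortest s–t path. The graph has total length r, so the optimum is at most 2r.

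Fix the routes, which we may take to be simple paths. For each primary node created in round i, consider the initial segment of its route of length $2^{-i}$. It lies in the subgraph that replaces one of that node's two round i edges. The segments of one round are thus edge-disjoint and have total length 1/2.

An edge in a round j segment lies in the subgraphs selected in round i > j with probability $2^{j-i}$. Using only the even rounds, each round therefore adds expected new length at least

$$\tfrac12\left(1-\tfrac14-\tfrac1{16}-\cdots\right)=\tfrac13 .$$

The expected primary cost is at least $r\lfloor k/2\rfloor/3$. ◆

### 5.3 Summary

The table gives the worst-case ratio of expected flow cost to distance for tree designs of expected fixed cost O(MST). Each entry follows from Theorem 2, with η > 0 fixed.

| Catalog | Ratio |
|---|---|
| A fixed finite set of types with positive flow costs | Θ(log n) |
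| c(x) of order 1/log(2x) | Θ(log log n) |
| c(x) of order $1/\log^{1+\eta}(2x)$ | Θ(1) |
| c(x) of order $x^{-\eta}$ | Θ(1) |

## 6. Conclusion

The logarithmic distortion of trees can be divided evenly among a logarithmic number of levels whose lengths decrease geometrically. With an unbounded catalog, even mild economies of scale therefore remove the distortion, at a fixed cost proportional to that of a minimum spanning tree. One random layout serves all catalogs, and all assignments of node levels.

The guarantees hold in expectation, and our constants are large. Our trees also use junctions, so their cables may overlap in the underlying network. We do not know whether Theorem 1 holds for spanning trees of a given graph.

## Appendix 1

### Proof of Lemma 5

Fix r and $x\in P_r$. We first choose a radius near which N(x,·) is stable.

Start with $r^*=r$. Put $i=\lfloor\log_2N(x,r^*)\rfloor$ and $\eta=r/(2(i+1)^2)$. If $N(x,r^*+\eta)\ge2^{i+1}$, increase $r^*$ by η and repeat. The index i increases each time, so the process stops with

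$$r^*+\eta<2r,\qquad 2^i\le N(x,r^*)\le N(x,r^*+\eta)<2^{i+1}.$$

Call (x,r) an *item of class i*.

Divide the term of this item equally among the lines within $r^*$ of x. On each such line, let z be the point nearest to x. Spread the line's share uniformly over the real interval with center φ(z) and half-length η/(4K). The resulting density is at most

$$4K(i+1)^22^{-i/2}\,\pi(x,r).$$

The hypothesis on r makes the half-length at most R. So all intervals on a line L lie in a range of length span(L) + 2R.

Fix a line, a class i and a real position. We claim that the items whose intervals cover this position have total π at most O(log(i+2)).

Let (x,r) and (x′,r′) be two such items with r′ ≤ r, and let z and z′ be their points on the line. By (3.1), δ(z,z′) ≤ η/2, where η belongs to (x,r). If r′ = r, then δ(x,x′) < 5r, so the items coincide.

Suppose instead that $r'\le r/(4(A+2)(i+1)^2)$. Then the ball of radius Ar′ around x′ lies inside the ball of radius $r^*+\eta$ around x. Hence

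$$2^i\le N(x',2r')\le N(x',Ar')\le\min\{N(x,2r),\ 2^{i+1}\}.$$

Split the items with r < R into O(log(i+2)) sequences, in each of which successive radii differ by at least the factor $4(A+2)(i+1)^2$. Within one sequence, the values of π other than the last sum to at most ln 2 by the preceding inequality. The last is at most 1.

The remaining items have R ≤ r ≤ 32R(i+2), so there are O(log(i+2)) of them. This proves the claim.

The total charge to a line L is therefore at most

$$(\mathrm{span}(L)+2R)\sum_{i\ge0}O\big((i+1)^22^{-i/2}\log(i+2)\big)=O(\mathrm{span}(L)+R).\qquad◆$$
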